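# Exponentially Small Privacy Loss for Gossip Protocols in General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a gossip protocol can hide its source within a set of candidates from an attacker who detects the sender of each call with probability $\alpha$. Private gossip has differential privacy level $\epsilon\ge\alpha$ on every network, while the known lower bounds for general protocols are void when $\alpha$ is small. We show that the optimal level in this regime is exponentially small in $1/\alpha$, and we determine the order of the exponent. On every connected network with $n$ nodes, the optimal level is $\exp(-\Theta(1/(\alpha n)))$ once $\alpha n$ is below an absolute constant, whatever the topology. For an arbitrary candidate set in a network of bounded degree, the same holds with $n$ replaced by the size of a minimum Steiner tree of the candidates. The lower bound applies to all protocols. The upper bound is attained by a new protocol, masked gossip, whose extra delay over standard gossip is logarithmic in $1/\epsilon$. As a consequence, in a network of bounded degree, every node can stay hidden among $k$ nodes for $\exp(\Omega(1/(\alpha k)))$ linked messages when $\alpha k$ is small, and this exponent is optimal.

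## I. Introduction

In a gossip protocol, informed nodes forward a message to random neighbors until the whole network has it. Most calls are made by relays, so an observer who sees few calls should find it hard to tell who started. The basic question is how hard this can be made.

Bellet, Guerraoui and Hendrikx [2] posed the question in terms of differential privacy. They treated the complete graph with $f\ge1$ curious nodes, which see a fraction $f/n$ of the calls. In that model they identified as optimal the protocol in which the message performs a single random walk, known as *private gossip*. Guerraoui et al. [3] proved $\epsilon\ge\ln(f-1)$ for curious nodes in any graph and gave guarantees on expanders.

Jin, Huang and Dai [1] studied general networks in which sensors detect each call independently with probability $\alpha$. For a network with $n$ nodes and diameter $D_G$, they showed that every $(\epsilon,\delta)$-differentially private protocol satisfies
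$$\delta\ge\alpha-e^{\epsilon}\min\Big\{(1-\alpha)^{D_G},\ \frac{1-\alpha}{n-1}\Big\}.\tag{1}$$
Since this excludes a small pure privacy level in large networks, they introduced privacy *within a candidate set*, and computed it for private gossip.

These results leave open the regime in which strong privacy is possible. Inequality (1) is void when $\alpha n\le1$, and it does not address small candidate sets. Private gossip always has $\epsilon\ge\alpha$. A loss of this order looks unavoidable, because the source must make the first call and that call is detected with probability $\alpha$. The loss matters because it accumulates when a source sends many messages, which long-term traffic analysis exploits [4].

We show that the loss can be made exponentially smaller, and no smaller than that. The contributions are as follows.

1. For every network, candidate set $Q$ and protocol, we prove a lower bound of the form $\exp(-O(1/(\alpha W)))$, where $W$ is the number of nodes in a minimum Steiner tree of $Q$.
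2. We give a protocol that meets this bound up to a constant factor in the exponent. It does so for $Q=V$ on every connected network, and for every $Q$ on networks of bounded degree. If nodes may choose whom to call, it does so for every $Q$ on every network.
3. The protocol is slower than standard gossip by an additive term that is logarithmic in $1/\epsilon$ and depends only on the part of the network around $Q$.
4. We determine the order of the exponent in the number of linked messages for which a source can remain hidden among $k$ nodes.

Several tools come from other work. A single-token phase followed by a broadcast is the design of Dandelion [5]. Our use of the three-lines theorem follows work on lossy population recovery [6], [7], and the generating-function identity for deletions is the one used in trace reconstruction [8], [9]. Different distributions that nearly coincide after erasure or deletion appear in [7], [10], and ours adapt Špalek's interpolation at square numbers [11]. Bounding a Steiner tree by disjoint rings is moat packing [12]. The new steps are a reweighting that makes the whole observed sequence almost independent of the source, a routing scheme of linear cost for random calls, and an extrapolation bound that loses no factor in $|Q|$.

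Section II describes the model. Section III determines the optimal privacy level. Section IV treats spreading time, Section V treats repeated messages, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Gossip Protocol

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, degrees $d_v$ and maximum degree $d_{\max}$. Initially only the source is informed. In a *call*, an informed node sends the message to a uniformly random neighbor. The caller learns which neighbor was drawn and may attach a header.

A *gossip protocol* is any randomized rule that selects the next caller, or halts, as a function of the source and the history, and that informs all nodes almost surely. The rule may depend on $G$, on $\alpha$ and on the candidate set. As in [2, Definition 1], the protocol decides when to halt, so it may place calls after all nodes are informed. Our protocol uses this freedom. The lower bounds hold with or without it.

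In *standard gossip*, all informed nodes keep calling. In *private gossip*, only the most recent callee is active. We also mention the variant with *addressed calls*, in which a caller chooses its callee. Calls are uniformly random unless stated otherwise.

### B. Time Model

We use the asynchronous model of [1]. An active node calls at the ticks of its own Poisson clock of rate one. We write $T_{as}$ for the expected time that standard gossip needs to inform all nodes from the worst source. The synchronous model of [1] forces $\delta\ge\alpha$, so it has no regime of the kind studied here.

### C. Threat Model

Each call is detected with probability $\alpha\in(0,1)$, independently of the other calls and of the execution. The attacker knows the network and the protocol. It receives the ordered list of the senders of the detected calls. As in [1], it sees no times, receivers or contents, and it controls no node. We write $p^{(i)}$ for the law of this list when the source is $i$.

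### D. Privacy Model

Fix a candidate set $Q\subseteq V$ with $k=|Q|\ge2$.

**Definition 1** ([1]). A protocol is *$(\epsilon,\delta)$-differentially private within $Q$* if $p^{(i)}(\mathcal S)\le e^\epsilon p^{(j)}(\mathcal S)+\delta$ for all events $\mathcal S$ and all $i,j\in Q$.

Let $\epsilon^*(Q)$ be the infimum of all $\epsilon$ for which some protocol is $(\epsilon,0)$-differentially private within $Q$. The case $Q=V$ is ordinary differential privacy.

**Definition 2.** For $U\subseteq V$, let $d^U_v$ be the number of neighbors of $v$ in $U$, and let $\rho(U)=\min_{v\in U}d^U_v/d_v$. The *Steiner size* and the *effective size* of $Q$ are
$$W=\min_U|U|,\qquad \widetilde W=\min_U\frac{|U|}{\rho(U)},$$
where $U$ ranges over the sets that contain $Q$ and induce a connected subgraph.

**Remark 1.** We always have $k\le W\le\widetilde W\le d_{\max}W$. If $Q=V$, then $W=\widetilde W=n$.

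## III. Optimal Privacy of Gossip Protocols in General Networks

We first bound the privacy of all protocols and then construct one that meets the bound.

### A. General Gossip Protocols

Let $u_1,u_2,\dots$ be the senders of the successive calls. If the protocol halts, pad this sequence with a symbol $\bot$. For $0<\beta\le1$, set
$$K^{(i)}_\beta(v)=\sum_{t\ge1}\beta(1-\beta)^{t-1}\Pr{}_i(u_t=v),\qquad \Psi(\beta)=\sum_{v\in V\cup\{\bot\}}\max_{i\in Q}K^{(i)}_\beta(v).$$
Thus $K_\beta^{(i)}$ is the law of the first sender seen by a hypothetical attacker with detection probability $\beta$. The quantity $\Psi(\beta)$ equals one exactly when this law is the same for all candidates.

The first lemma shows that information available to such an attacker cannot be removed entirely from the actual one. The second identifies a value of $\beta$ at which information must be available.

**Lemma 1.** If a protocol is $(\epsilon,\delta)$-differentially private within $Q$ and $\Psi(\beta)\ge3/2$, then
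$$e^\epsilon-1+k\delta\ge\min\{1/2,\ e^{-12\beta/\alpha}\}.$$

*Proof:* See Appendix A.

**Lemma 2.** Every protocol has $\Psi(\beta)\ge3/2$ for $\beta=\min\{1,8/W\}$.

*Proof:* See Appendix B.

Both lemmas also hold with addressed calls. Together they give the lower bound.

**Theorem 1.** For every $G$, $Q$ and $\alpha$, a protocol with random or addressed calls that is $(\epsilon,\delta)$-differentially private within $Q$ satisfies
$$e^\epsilon-1+k\delta\ \ge\ \min\Big\{\frac12,\ \exp\Big(-\frac{96}{\alpha W}\Big)\Big\}.$$

**Remark 2.** In particular, perfect privacy is never possible, and $\epsilon^*(Q)$ is bounded away from zero whenever $\alpha W$ is.

### B. Masked Gossip Algorithm

The protocol has three ingredients.

*1) Masking.* A node that must call can imitate a node that is usually silent. For example, compare making one call with making $1/\eta$ calls with probability $\eta$ and none otherwise. The two have the same mean, so their observed versions agree to first order in $\alpha$. Matching more moments gives an exponentially small error.

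For a signed measure $\mu$ on the nonnegative integers, let $\bar\mu=\sum_m\mu(m)\,\mathrm{Bin}(m,q)$ be its *$q$-thinning*. Let $\mathbf 1_0$ denote the unit mass at zero.

**Lemma 3.** Let $\eta,q\in(0,1)$, let $N$ be an integer with $2\le N\le\eta/(330q)$, and put $\xi=3\cdot2^{-N}$. There are probability laws $a,b$ on $\{1,2,\dots\}$ and $B$ on $\{0,1,\dots\}$ such that
$$\bar a=(1-\eta)\mathbf 1_0+\eta B,\qquad |B(\kappa)-\bar b(\kappa)|\le\xi\,\bar b(\kappa)\quad\text{for all }\kappa\ge0.\tag{2}$$
The means of $a$ and $b$ are at most $2\eta/q$ and $2/q$, respectively.

*Proof:* See Appendix C.

*2) Routing.* Fix a set $U$ attaining $\widetilde W$ and a root $r\in U$, and put $M=6\widetilde W$. A node $v$ holding a token can decide after each call whether to hand it over. It can therefore realize any transition probabilities that are at most $1/d_v$ per neighbor.

**Lemma 4.** There is a Markov kernel $P$ on $U$ with the following properties.

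- For $u\neq v$, we have $P(v,u)\le1/d_v$ if $u$ is a neighbor of $v$, and $P(v,u)=0$ otherwise.
- For $v\ne r$, let $g(v)$ be the expected number of steps spent at $v$ before hitting $r$, starting from $v$. Put $g(r)=1$. Then $\sum_{v\in U}g(v)\le M$.

Moreover, every $y\in U$ is joined to $r$ by a path in $U$ whose degrees $d_v$ sum to at most $M$.

*Proof:* See Appendix D.

Fix one such path for each $y$. The *token chain* has *inward* states $v\in U$ and *outward* states $(v,y)$, where $v$ lies on the path from $r$ to $y$. Both kinds of state are *located* at $v$. The transitions are as follows.

- An inward state $v\ne r$ moves to an inward state according to $P$.
- The inward state $r$ moves to $(r,y)$, with $y$ drawn proportionally to $g(y)$.
- A state $(v,y)$ with $v\ne y$ advances along its path with probability $1/d_v$, and otherwise stays.
- The *arrival state* $(y,y)$ has the same transition probabilities as the inward state $y$.

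The *label* of $(y,y)$ is $y$. Every other state is called *ordinary* and is its own label. A label determines both the location and the transition probabilities.

Put $\lambda=1/(4M)$. At each step, before the transition, an action is drawn from the following table. A stop ends the process.

| State | stop | burst | pass |
|---|---|---|---|
| ordinary | $\lambda/2$ | $2\lambda/5$ | $1-9\lambda/10$ |
| arrival | $1/2$ | $1/2$ | $0$ |

The resulting finite sequence of states and actions is a *plan*. Let $\Pi_i$ be its law when the chain starts at the inward state $i$.

*3) Reweighting.* The amount of traffic will be drawn from $a$ in a pass and from $b$ in a burst. For the analysis, declare each pass a *ghost* independently with probability
$$\eta=\lambda/(10-9\lambda).$$
Call a step *marked* if it is a ghost, a burst or the stop. A step at an ordinary state is then a ghost with probability $\lambda/10$ and marked with probability $\lambda$.

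By (2), unmarked steps can be treated as invisible, and ghosts look almost exactly like bursts. So nearly all information about the source lies in the label of the first marked step. Let $F_i$ be the law of this label under $\Pi_i$, and put $\psi_i=F_r/F_i$.

Reweighting by the value of $\psi_i$ at the first marked step would remove that information. The protocol cannot do this directly, because it does not know which passes are ghosts. It uses instead a weight that depends on the plan alone. Let $x_t$ be the label at step $t$, and set
$$Z_i=\sum_t\gamma_t\prod_{s<t}(1-\gamma_s)\,\psi_i(x_t),\qquad
\gamma_t=\begin{cases}0&\text{for a pass,}\\ 5/4&\text{for a burst at an ordinary state,}\\ 1&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 5.** For every $i\in U$, we have $3/4\le\psi_i\le4/3$, $1/2\le Z_i\le2$ and $\mathbb E_{\Pi_i}Z_i=1$.

*Proof:* See Appendix E.

Hence $\widetilde\Pi_i=Z_i\Pi_i$ is a probability law on plans. A *block* is a run of calls by one node whose length is geometric on $\{1,2,\dots\}$ with mean $4$. A block contains a detected call with probability $q=4\alpha/(1+3\alpha)$. Take $a$ and $b$ from Lemma 3 with these $\eta$ and $q$ and with $N=\lfloor\eta/(330q)\rfloor$.

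> **Algorithm 1: Masked Gossip** (source $i\in Q$)
>
> 1. The source holds the token, in the inward state $i$.
> 2. The holder draws the next action from $\widetilde\Pi_i$, conditionally on the plan so far. If it is a stop, go to line 5.
> 3. The holder draws $m$ from $a$ for a pass, or from $b$ for a burst, and makes $m$ blocks of calls.
> 4. During the last block, the token moves to a state drawn from $\widetilde\Pi_i$, conditionally on the plan so far. Return to line 2.
> 5. The holder starts a fresh run of standard gossip, which ignores all earlier calls.

Appendix F shows how line 4 is carried out with uniformly random calls. A source outside $Q$ simply runs standard gossip.

**Theorem 2.** Let $c_0=5\cdot10^{-7}$. For every $G$, $Q$ and $\alpha$ with $\alpha\widetilde W\le c_0$, masked gossip is $(\epsilon,0)$-differentially private within $Q$, with
$$\epsilon\le\exp\Big(-\frac{c_0}{\alpha\widetilde W}\Big).$$
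Its expected spreading time is at most $T_{as}+6/\alpha$. With addressed calls, the same holds with $W$ in place of $\widetilde W$.

*Proof:* See Appendix F.

**Remark 3.** We have not optimized $c_0$, and the theorem should be read as an asymptotic statement. Until line 5, only one node is active and no central coordination is needed. The token carries $i$, the current state, and the running sum and product in (3). This header is hidden from the sensors but not from the token holders, so the guarantee does not extend to curious nodes.

### C. The Optimal Privacy Level

**Theorem 3.** If $\alpha\widetilde W\le c_0$, then
$$\tfrac12\exp\Big(-\frac{96}{\alpha W}\Big)\le\epsilon^*(Q)\le\exp\Big(-\frac{c_0}{\alpha\widetilde W}\Big).$$
In each of the following cases,
$$\epsilon^*(Q)=\exp\Big(-\Theta\Big(\frac1{\alpha X}\Big)\Big)$$
whenever $\alpha X$ is below a sufficiently small constant.

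1. $G$ is any connected network, $Q=V$ and $X=n$. The constants are absolute.
2. $G$ and $Q$ are arbitrary and $X=W$. The constants depend only on $d_{\max}$. With addressed calls they are absolute.
3. $Q$ consists of a node of degree $d$ and its neighbors, $\rho(Q)\ge\rho_0$, and $X=d$. The constants depend only on $\rho_0$.
4. $G$ is a tree, $Q$ consists of a node and its neighbors, all of degree $d\ge2$, and $X=d^2$. The constants are absolute.

*Proof:* See Appendix G.

**Remark 4.** The formula in [1, Theorem 3] implies that private gossip has $\epsilon\ge\ln\frac1{1-\alpha}\ge\alpha$ within every candidate set. It is therefore exponentially far from optimal as $\alpha\to0$, on every network. Case 1 also shows that diameter, decay centrality and regularity, which govern the results of [1], do not affect the order of the optimal exponent for $Q=V$.

**Remark 5.** Local structure does matter for local candidate sets. The simulations of private gossip in [1] suggest that clustering helps a source hide among its neighbors. Cases 3 and 4 prove such an effect for the best possible protocol: the exponent for a clustered neighborhood is larger than that for a tree neighborhood by a factor of order $d$. Case 4 also shows that the dependence on degree in case 2 cannot be removed.

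## IV. Privacy-Spreading Tradeoff of Masked Gossip

In the wireless tradeoff of [1], the lower bound on the privacy loss falls in inverse proportion to the spreading time. With masked gossip, the loss falls exponentially in the added time.

**Corollary 1.** Let $\exp(-c_0/(\alpha\widetilde W))\le\epsilon\le1/e$. There is a protocol that is $(\epsilon,0)$-differentially private within $Q$ and has expected spreading time at most
$$T_{as}+\frac6{c_0}\,\widetilde W\ln\frac1\epsilon .$$

*Proof:* Run the masked gossip designed for $\alpha'=c_0/(\widetilde W\ln(1/\epsilon))\ge\alpha$. The list observed at rate $\alpha$ is a random thinning of the list observed at rate $\alpha'$, so it inherits the guarantee of Theorem 2. ∎

## V. Privacy of Gossip Protocols in Repeated Monitoring

Suppose that a source spreads $R$ messages by independent runs of one protocol. The attacker sees the $R$ lists and knows that they have a common source.

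**Theorem 4.** Let $2\le k\le n$.

1. Under private gossip, $R\ge18\alpha^{-4}\ln n$ messages let the attacker identify the source with probability at least $1-1/n$.
2. Under any protocol, $R\ge18k^2\max\{4,e^{192/(\alpha k)}\}\ln n$ messages let the attacker output fewer than $k$ nodes that include the source with probability at least $1-1/n$.
3. Suppose that $6\alpha k\,d_{\max}\le c_0$, and put $R_0=\exp(c_0/(12\alpha k\,d_{\max}))$. There are a partition of $V$ into groups of at least $k$ nodes and a protocol for which any $R\le R_0$ runs are jointly $(1/R_0,0)$-differentially private within every group. Each run has expected spreading time at most $T_{as}+6/\alpha$.

*Proof:* See Appendix H.

**Remark 6.** Part 3 puts no restriction on $n$. In a network of bounded degree with $\alpha k$ small, anonymity among $k$ nodes can thus last for $\exp(\Theta(1/(\alpha k)))$ messages, up to the factor $k^2\ln n$ in part 2. Under private gossip it lasts for only polynomially many.

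## VI. Conclusions and Future Works

The first call of a source need not cost privacy of order $\alpha$. The optimal loss is exponentially small in $1/\alpha$. The order of the exponent is set by the number of nodes for network-wide privacy, and by the Steiner size for candidate sets in networks of bounded degree. It is attained with an additive delay over standard gossip.

Some questions remain. We have not determined the constant in the exponent. For arbitrary candidate sets with random calls and unbounded degrees, our two exponents can differ by the factor $\widetilde W/W$. It would also be useful to know how much of the improvement survives when the attacker sees receivers or controls some relays.

# Appendices

## Appendix A: Proof of Lemma 1

Put $\Lambda=e^\epsilon-1+k\delta$. We may assume $\Lambda<1/2$. Partition $V\cup\{\bot\}$ into sets $A_i$, $i\in Q$, by assigning each $v$ to a candidate that maximizes $K^{(i)}_\beta(v)$. Let $u'_1,u'_2,\dots$ be the observed list, padded with $\bot$. Define
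$$h_t=\sum_{i\in Q}\Pr{}_i(u_t\in A_i),\qquad o_m=\sum_{i\in Q}\Pr{}_i(u'_m\in A_i),\qquad H(z)=\sum_{t\ge1}z(1-z)^{t-1}h_t .$$
Since $0\le h_t\le k$, the function $H$ is analytic on $|1-z|<1$. Also $H(\beta)=\Psi(\beta)\ge3/2$.

Comparing each source with one fixed candidate gives $o_m\le e^\epsilon+k\delta$ and $1\le e^\epsilon o_m+k\delta$. Hence $|o_m-1|\le\Lambda$.

Position $t$ is the $m$-th detected position with probability $\binom{t-1}{m-1}\alpha^m(1-\alpha)^{t-m}$, independently of the execution. The binomial theorem then gives, with absolute convergence,
$$H(\alpha z)=\sum_{m\ge1}z(1-z)^{m-1}o_m\qquad(|1-z|<1).\tag{4}$$
In particular, $H\le1+\Lambda<3/2$ on $(0,\alpha]$. Let $1/x$ be the smallest point of $(0,1]$ at which $H=3/2$. Then $1\le1/\beta\le x<1/\alpha$.

For complex $w$ with $\operatorname{Re}w>1/2$, put $\beta_w=1-|1-1/w|\in(0,1]$. Then
$$\sum_{t\ge1}\frac1{|w|}\Big|1-\frac1w\Big|^{t-1}=\frac1{|w|\beta_w}=\frac{|w|+|w-1|}{2\operatorname{Re}w-1}\le\frac{2|w|}{2\operatorname{Re}w-1}.\tag{5}$$
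It follows that
$$\Phi(w)=\frac{H(1/w)-1}{w}$$
is analytic and bounded on the strip $3x/4\le\operatorname{Re}w\le1/\alpha$. We bound it on the two edges.

*Right edge.* Here $\operatorname{Re}(\alpha w)=1$. Apply (4) with $z=1/(\alpha w)$, and apply (5) to $\alpha w$. This gives $|H(1/w)-1|\le2\alpha|w|\Lambda$, so $|\Phi(w)|\le2\alpha\Lambda\le8\Lambda/x$.

*Left edge.* Since $h_t\ge0$, the function $H(s)/s$ is nonincreasing on $(0,1]$. Also $H(s)\le3/2$ for $s\le1/x$. Therefore
$$|H(1/w)|\le\frac{H(\beta_w)}{|w|\beta_w}\le\frac32\max\Big\{\frac1{|w|\beta_w},\frac x{|w|}\Big\}.$$
On this edge, $2\operatorname{Re}w-1\ge x/2$ and $|w|\ge3x/4$. Using (5), both terms of the maximum are at most $4|w|/x$. Hence $|\Phi(w)|\le6/x+1/|w|\le8/x$.

The three-lines theorem now gives
$$\frac1{2x}=\Phi(x)\le\frac8x\,\Lambda^{\theta},\qquad\theta=\frac{x/4}{1/\alpha-3x/4}\ge\frac{\alpha x}4 .$$
Thus $\Lambda\ge16^{-4/(\alpha x)}\ge e^{-12\beta/\alpha}$. ∎

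## Appendix B: Proof of Lemma 2

The first sender is the source, so $K^{(i)}_\beta(i)\ge\beta$ and $\Psi(\beta)\ge\beta k$. This settles the case $\beta=1$. Now suppose that $\beta=8/W<1$ and $\Psi(\beta)<3/2$. Then $k<3/(2\beta)$.

For $s\ge0$, let $m_s$ be the number of components of the subgraph induced by the nodes within distance $s$ of $Q$. Suppose $m_s\ge2$. Each component $C$ contains a candidate $i_C$. Let $R_C$ be the set of nodes of $C$ at distance exactly $s$ from $Q$.

With source $i_C$, let $\tau$ be the index of the first call that reaches a node outside $C$. It is finite almost surely. The senders $u_1,\dots,u_\tau$ lie in $C$, and $u_\tau\in R_C$. Therefore
$$K_\beta^{(i_C)}(R_C)\ge\beta\,\mathbb E(1-\beta)^{\tau-1}\ge\beta\big(1-K_\beta^{(i_C)}(C)\big).$$
The components are disjoint, so $\sum_CK_\beta^{(i_C)}(C)\le\Psi(\beta)$. Hence
$$\sum_CK_\beta^{(i_C)}(R_C)\ge\beta(m_s-3/2)\ge\beta(m_s-1)/2 .$$
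The sets $R_C$, over all $s$ and $C$, are also disjoint. Summing over $s$ gives
$$\sum_{s\ge0}(m_s-1)\le2\Psi(\beta)/\beta<3/\beta.$$

Give each pair of candidates a weight equal to its distance in $G$. Let $k_t$ be the number of components of the graph on $Q$ formed by the pairs of weight at most $t$. By Kruskal's algorithm, a minimum spanning tree on $Q$ has weight $\sum_{t\ge0}(k_t-1)$.

We have $k_0=k$. Along a path inside a component at radius $s$, candidates nearest to consecutive nodes are at distance at most $2s+1$ from each other. Thus $k_{2s+2}\le k_{2s+1}\le m_s$. Replacing the edges of the spanning tree by shortest paths gives
$$W\le k+2\sum_{s\ge0}(m_s-1)<\frac{15}{2\beta}<W,$$
a contradiction. ∎

## Appendix C: Proof of Lemma 3

Let $L=\lceil14/\eta\rceil\le15/\eta$, so that $qLN\le1/22$. Lagrange interpolation at the $N+1$ points $1,L,4L,\dots,N^2L$ gives a signed measure $\ell$ on these points such that $f(0)=\sum_m\ell(m)f(m)$ for every polynomial $f$ of degree at most $N$. In particular, $\ell$ has total mass one and mean zero.

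The weight $\ell(1)=\prod_{j=1}^N Lj^2/(Lj^2-1)$ is positive. For $1\le j\le N$,
$$|\ell(Lj^2)|=\frac1{Lj^2-1}\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac1{Lj^2-1}\cdot\frac{2\,(N!)^2}{(N-j)!\,(N+j)!}\le\frac4{Lj^2}.$$
Hence
$$\sum_j|\ell(Lj^2)|\le\frac7L\le\frac\eta2,\qquad\sum_jLj^2|\ell(Lj^2)|\le4N.\tag{6}$$

Put $\mu=\mathbf 1_0-\ell$. Expanding the binomial probabilities in powers of $q$ gives
$$\bar\mu(\kappa)=\sum_{s\ge\kappa}(-1)^{s-\kappa}\binom s\kappa q^s\sum_m\mu(m)\binom ms .$$
The inner sum vanishes for $s\le N$. For $s>N$, only the points $m=Lj^2$ contribute, and $\binom ms\le(eLN^2/s)^s\le(eLN)^s$. Also $\binom s\kappa\le4^s3^{-\kappa}$ and $4eqLN\le1/2$. By (6),
$$|\bar\mu(\kappa)|\le\frac\eta2\,3^{-\kappa}\,2^{-N}.\tag{7}$$

Let $\ell^-\ge0$ be the negative part of $\ell$. Let $\nu$ be the geometric law on $\{1,2,\dots\}$ with mean $1/q$. Define
$$b=\frac{1-\eta}\eta\,\ell^-+\sigma\nu,\qquad a=(1-\eta)\ell+\eta b,\qquad B=\bar b-\frac{1-\eta}\eta\,\bar\mu,$$
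where $\sigma$ is chosen so that $b$ has mass one. By (6), $\sigma\ge1/2$. The measure $a$ is nonnegative and has mass one, and $\bar a=(1-\eta)\mathbf 1_0+\eta B$.

The generating function of $\bar\nu$ is $(1-q+qz)/(2-q-(1-q)z)$. Since $q\le1/2$,
$$\bar\nu(\kappa)\ge\Big(\frac{1-q}{2-q}\Big)^{\kappa+1}\ge3^{-\kappa-1}.$$
Thus $\bar b(\kappa)\ge3^{-\kappa}/6$, and (7) gives $|B-\bar b|\le\xi\bar b$. As $\xi<1$ and $\bar\mu$ has total mass zero, $B$ is a probability law.

Finally, (6) bounds the mean of $b$ by $4N/\eta+1/q\le2/q$. The mean of $a$ is $\eta$ times that of $b$, because $\ell$ has mean zero. ∎

## Appendix D: Proof of Lemma 4

We first work in the subgraph induced by $U$, with degrees $d'_v=d^U_v$. Make $r$ absorbing. We grow a set $S$ from $\{r\}$ and define the rows of $P$ on $S$ in such a way that the chain never leaves $S$. Let $\partial S$ be the set of nodes of $U\setminus S$ with a neighbor in $S$, and let $\overline S=S\cup\partial S$. While $S\neq U$, one of two cases applies.

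*Case 1: some $v\in\partial S$ has more than $d'_v/2$ neighbors in $U\setminus\overline S$.* Let $v$ move to one fixed neighbor in $S$ with probability $1/d'_v$, and stay otherwise. Add $v$ to $S$. Then $g(v)=d'_v$, and $|\overline S|$ grows by more than $d'_v/2$. So all nodes added in this way contribute at most $2|U|$ to $\sum g$.

*Case 2: every $v\in\partial S$ has at least $d'_v/2$ neighbors in $\overline S$.* Let each $v\in\partial S$ move to each of its neighbors in $\overline S$ with probability $1/d'_v$, and stay otherwise. Until it enters $S$, the chain is the random walk on $\overline S$ with unit edge conductances and with loops that bring the total conductance at $v$ to $d'_v$. For such a walk, the expected number of visits to the starting point $v$ before hitting $S$ is $d'_v$ times the effective resistance between $v$ and $S$ [13, Ch. 2].

Each neighbor of $v$ in $\overline S$ provides a path of length at most two from $v$ to $S$, and these paths are edge-disjoint. The resistance is therefore at most $4/d'_v$, and $g(v)\le4$. Add all of $\partial S$ to $S$.

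When the construction ends, $\sum_vg(v)\le6|U|$. Now multiply all off-diagonal entries of $P$ by $\rho(U)$ and put the remaining mass on the diagonal. The off-diagonal entries become at most $\rho(U)/d'_v\le1/d_v$. The sequence of jumps keeps its law, and the mean holding times are divided by $\rho(U)$. Hence $\sum_v g(v)\le6|U|/\rho(U)=M$.

For the last claim, take a shortest path from $r$ to $y$ inside $U$. Each node of $U$ is adjacent to at most three nodes of this path. So along the path, $\sum d'_v\le3|U|$ and $\sum d_v\le3|U|/\rho(U)\le M$. ∎

## Appendix E: Proof of Lemma 5

*Bounds on $\psi_i$.* Start from $i$. Let $F'_i(v)$ be the probability that the first marked step occurs at $v$ and strictly before the chain reaches $r$. The expected number of steps at $v$ before reaching $r$ is at most $g(v)$. So $F'_i(v)\le\lambda g(v)$, and the total mass $\|F_i'\|$ is at most $\lambda M=1/4$. By the Markov property,
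$$F_i=F'_i+(1-\|F'_i\|)F_r .$$

Now start from $r$. The target $y$ is drawn with probability at least $g(y)/M$. Given this target, the expected number of steps before the state $(y,y)$ is at most the degree sum of the path, hence at most $M$. So with probability at least $3/4$, none of these steps is marked. The step at $(y,y)$ is always marked and has label $y$. Therefore
$$F_r(y)\ge\frac{3g(y)}{4M}=3\lambda g(y)\ge3F'_i(y).$$
It follows that $\frac34F_r\le F_i\le\frac43F_r$. As $F_r$ is positive on all labels, $\psi_i$ is well defined and lies in $[3/4,4/3]$.

*Bounds on $Z_i$.* Let $y_1,\dots,y_J\in[3/4,4/3]$. Let $\gamma_1,\dots,\gamma_J$ be real numbers with $\gamma_J=1$ and $|1-\gamma_m|\le\theta\le1/4$ for all $m$. Summation by parts gives
$$\Big|\sum_{m=1}^J\gamma_m\prod_{l<m}(1-\gamma_l)\,y_m-y_1\Big|=\Big|\sum_{m=1}^{J-1}(y_{m+1}-y_m)\prod_{l\le m}(1-\gamma_l)\Big|\le\frac7{12}\cdot\frac\theta{1-\theta}\le\frac{7\theta}9.\tag{8}$$
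Steps with $\gamma_t=0$ can be omitted from (3) without changing its value. Omitting all passes and applying (8) with $\theta=1/4$ gives $\frac34-\frac7{36}\le Z_i\le\frac43+\frac7{36}$.

*The mean of $Z_i$.* Condition on the sequence of states and on which steps are marked. Keep exactly the marked steps in (3). The transitions do not depend on whether a step is a ghost or a burst. So the non-final marked steps at ordinary states are, independently, bursts with probability $4/5$ and ghosts with probability $1/5$. At the other marked steps, $\gamma=1$.

The coefficients $\gamma$ of the marked steps are thus conditionally independent with mean one. Expression (3) is affine in each of them. Its conditional mean is therefore the value of $\psi_i$ at the first marked label, and
$$\mathbb E_{\Pi_i}Z_i=\sum_xF_i(x)\psi_i(x)=1.\qquad∎$$

## Appendix F: Proof of Theorem 2

*Parameters.* Put $\chi=c_0/(\alpha\widetilde W)\ge1$. We have $\eta\ge\lambda/10=1/(240\widetilde W)$ and $q\le4\alpha$. Hence $\eta/(330q)\ge6\chi$ and $N\ge6\chi-1\ge5$, so Lemma 3 applies.

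*Implementation of line 4.* Let the token be at $v$. Let $A$ and $\widetilde A$ be the conditional laws of the next state under $\Pi_i$ and $\widetilde\Pi_i$. Their ratio is a ratio of two conditional means of $Z_i$, so $\widetilde A\le4A$ by Lemma 5. The states located at any given neighbor of $v$ have total $A$-mass at most $1/d_v$.

In the last block, the holder repeats the following trial.

- It calls a uniformly random neighbor $u$.
- It selects each state $s$ located at $u$ with probability $d_v\widetilde A(s)/4$. These probabilities sum to at most one. Let $p\le1/4$ be the probability, averaged over $u$, that a state is selected in this way.
- If no state has been selected, it selects each state $s$ located at $v$ with probability $\widetilde A(s)/(4(1-p))$.

The block ends when a state is selected, and the token takes that state. Each trial selects each $s$ with probability exactly $\widetilde A(s)/4$. So the new state has law $\widetilde A$, and the block length is geometric with mean $4$ and independent of the new state. Consequently the plan has law $\widetilde\Pi_i$. All block lengths are i.i.d. and independent of the plan and of the numbers of blocks.

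*Reduction to a record.* Call a block *seen* if it contains a detected call. Given the plan, the numbers of seen blocks in the different steps are independent, with law $\bar a$ for a pass and $\bar b$ for a burst. By (2), we can generate the number for a pass by first deciding whether it is a ghost. The number has law $B$ for a ghost and is zero otherwise.

Let $x_1,\dots,x_J$ now denote the labels of the marked steps, the last of which is the stop. Let $\kappa_m$ be the number of seen blocks in the $m$-th marked step. The *record* is
$$\omega=(x_1,\kappa_1,\dots,x_{J-1},\kappa_{J-1},x_J).$$
The attacker's list consists of the detected calls of $\kappa_m$ seen blocks at the location of $x_m$, for $m=1,\dots,J-1$, followed by the detected calls of standard gossip started at the location of $x_J$. Its conditional law given $\omega$ does not depend on the source. It therefore suffices to bound the likelihood ratios of $\omega$.

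Extend $\Pi_i$ and $\widetilde\Pi_i$ to the ghosts and the numbers $\kappa_m$ by the rule above. The density of $\widetilde\Pi_i$ with respect to $\Pi_i$ is still $Z_i$, so
$$\widetilde\Pi_i(\omega)=\Pi_i(\omega)\,\mathbb E_{\Pi_i}[Z_i\mid\omega].\tag{9}$$
Below, $1\pm t$ denotes a number in $[1-t,1+t]$.

*The first factor of (9).* Under $\Pi_i$, the first marked step has label $x_1$ with probability $F_i(x_1)$. Whether its state is ordinary or an arrival, it is the stop with probability $1/2$. If it is not the stop, $\kappa_1$ has law $(4\bar b+B)/5$ at an ordinary state and $\bar b$ at an arrival. Both laws equal $\bar b\,(1\pm\xi/5)$ pointwise. The law of the remainder of the record depends on the past only through $x_1$, because a label determines the transition probabilities. Hence
$$\Pi_i(\omega)=F_i(x_1)\,D(\omega)\,(1\pm\xi/5)\tag{10}$$
for a function $D$ that does not depend on $i$.

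*The second factor of (9).* Condition on the sequence of states, on which steps are marked, and on all $\kappa_m$. This determines $\omega$. The coefficients $\gamma$ of the marked steps remain conditionally independent. At an arrival and at the stop, $\gamma=1$. At any other marked step, with $\kappa$ seen blocks, Bayes' rule gives the conditional mean
$$\frac54\cdot\frac{4\bar b(\kappa)}{4\bar b(\kappa)+B(\kappa)}=\frac1{1\pm\xi/5}=1\pm\frac\xi4 .$$
Since (3) is affine in each coefficient, its conditional mean is obtained by substituting these means. By (8) with $\theta=\xi/4$, the result is within $7\xi/36$ of $\psi_i(x_1)$, however long the record is. As $\psi_i\ge3/4$,
$$\mathbb E_{\Pi_i}[Z_i\mid\omega]=\psi_i(x_1)\,(1\pm\xi/3).\tag{11}$$

*Privacy.* Since $F_i\psi_i=F_r$, equations (9)–(11) give
$$\widetilde\Pi_i(\omega)=F_r(x_1)\,D(\omega)\,(1\pm\xi/5)(1\pm\xi/3).$$
The first two factors do not depend on the source. Therefore
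$$\epsilon\le\ln\frac{(1+\xi/5)(1+\xi/3)}{(1-\xi/5)(1-\xi/3)}\le\xi\ln3\le6\ln3\cdot2^{-6\chi}\le e^{-\chi}.$$
The second inequality holds because the logarithm of the ratio is convex in $\xi\in[0,1]$, with values $0$ and $\ln 3$ at the endpoints.

*Spreading time.* Under $\Pi_i$, every step stops with probability at least $\lambda/2$, so the expected number of passes is at most $2/\lambda$. At every state a burst is no more likely than a stop, so the expected number of bursts is at most one. Since $\eta\le\lambda/8$, the expected number of calls before line 5 under $\Pi_i$ is at most
$$4\Big(\frac2\lambda\cdot\frac{2\eta}q+\frac2q\Big)\le\frac{10}q .$$
As $Z_i\le2$, the expectation under $\widetilde\Pi_i$ is at most $20/q\le6/\alpha$. Each of these calls takes expected time one, and line 5 takes expected time at most $T_{as}$.

*Addressed calls.* Let $U$ attain $W$ and put $M=6W$. Let $P$ move every node to its parent in a spanning tree of $U$ rooted at $r$, so that $g\equiv1$. Let outward states advance along the tree with probability one. In line 4, if the token changes location, the last call is addressed to the new holder. Appendix E and the rest of this proof apply unchanged. ∎

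## Appendix G: Proof of Theorem 3

The upper bound is Theorem 2. The lower bound follows from Theorem 1, since $e^\epsilon-1\le2\epsilon$ for $0\le\epsilon\le1$. Cases 1 and 2 follow from Remark 1 and, for addressed calls, from the last sentence of Theorem 2. In case 3, $Q$ is connected, so $W=d+1$ and $\widetilde W\le(d+1)/\rho_0$.

In case 4, $\rho(Q)=1/d$ and $\widetilde W\le d(d+1)$, which gives the upper bound. For the lower bound, let $v$ be the central node. For each neighbor $i$ of $v$, let $C_i$ be the component of $G-v$ that contains $i$. With source $i$, let $\tau$ be the index of the first call from $i$ to $v$. It is finite almost surely, and $u_1,\dots,u_\tau\in C_i$.

The callee is drawn after the sender is selected, so $\Pr_i(\tau=t)\le\Pr_i(u_t=i)/d$. Hence
$$K^{(i)}_\beta(i)\ge\beta d\,\mathbb E(1-\beta)^{\tau-1}\ge\beta d\,\big(1-K_\beta^{(i)}(C_i)\big).$$
Summing over the $d$ neighbors gives $\Psi(\beta)\ge\beta d\,(d-\Psi(\beta))$. If $\Psi(\beta)<3/2$, then $d-\Psi(\beta)>d/4$, and so $\beta d^2<6$. Since also $\Psi(1)=k\ge2$, we obtain $\Psi(\beta)\ge3/2$ for $\beta=\min\{1,6/d^2\}$. Lemma 1 now gives
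$$e^{\epsilon}-1\ge\min\{1/2,\ e^{-72/(\alpha d^2)}\}.\qquad∎$$

## Appendix H: Proof of Theorem 4

Parts 1 and 2 use a standard minimum-distance test. For each pair of nodes $j,l$, choose an event that attains the total variation distance between $p^{(j)}$ and $p^{(l)}$. Given $\zeta>0$, the attacker outputs every node $j$ for which $p^{(j)}$ agrees with the empirical frequencies to within $\zeta$ on all these events.

If $R\ge2\zeta^{-2}\ln n$, Hoeffding's inequality shows that the source is omitted with probability at most $2n^2e^{-2R\zeta^2}\le1/n$. The laws of any two nodes in the output are at total variation distance at most $2\zeta$.

*Part 1.* Let $\mathcal S_i$ be the event that the first observed sender is $i$. Then $p^{(i)}(\mathcal S_i)\ge\alpha$. From a source $j\ne i$, the walk must first reach $i$ undetected. As in [1], the Markov property gives $p^{(j)}(\mathcal S_i)\le(1-\alpha)p^{(i)}(\mathcal S_i)$. The laws of distinct sources are thus at distance at least $\alpha^2$. Take $\zeta=\alpha^2/3$.

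*Part 2.* Take $\zeta=\min\{1/2,e^{-96/(\alpha k)}\}/(3k)$. Suppose that the output contains $k$ nodes. The protocol is then $(0,2\zeta)$-differentially private within this set, whose Steiner size is at least $k$. Theorem 1 gives $2k\zeta\ge3k\zeta$, a contradiction.

*Part 3.* By Sekanina's theorem [14], the nodes of a connected graph can be ordered so that consecutive nodes are at distance at most three. Cut such an ordering into groups of between $k$ and $2k-1$ consecutive nodes. Each group has $W\le6k$ and hence $\widetilde W\le6k\,d_{\max}$.

Let every source run masked gossip with its own group as the candidate set. By Theorem 2, one run has the stated spreading time and has privacy level at most $\exp(-c_0/(6\alpha k\,d_{\max}))=R_0^{-2}$ within each group. Likelihood ratios multiply over independent runs, so $R\le R_0$ runs have level at most $1/R_0$. ∎
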